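\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\tail}{\bar{\Phi}}

\begin{document}

\title{The worst-case FDR for multiple testing Normal means\\ when only pairs of statistics are jointly Normal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Benjamini--Hochberg procedure at level $\alpha$ for $m$ statistics, every two of which are bivariate Normal, when the average absolute row sum of their correlation matrix is at most $D$. We show that its worst-case false discovery rate (FDR) equals
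\[
\min\bigl\{1,\ \alpha\,(1+\ln\min\{m,D/\alpha\})\bigr\}
\]
up to absolute constants, for all $m$, $D$ and $\alpha$. Hence the dimension-free bound recently obtained for jointly Normal statistics fails under pairwise Normality, and the logarithmic correction of Benjamini and Yekutieli is necessary in order for every index of weak dependence below $1$. In particular, for any fixed $\alpha$ and any $\rho\in(0,1)$, there are weakly dependent, pairwise Normal statistics with correlations $0$ or $\rho$ for which the FDR tends to $1$, whereas the jointly Normal vector with the same bivariate distributions has FDR at most $\alpha$. The failure extends to sparse alternatives and to adaptive procedures. For uncorrelated statistics, the worst-case FDR over all dimensions is asymptotic to $\alpha\ln(1/\alpha)$ as $\alpha\to0$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that many dependent Normal statistics are used to test their means. A common route to the false discovery rate (FDR) of a multiple testing procedure (MTP) is to show that its numbers of rejections and of false rejections obey a law of large numbers. This can be done when the $l_1$-norm of the correlation matrix is not too large; see \cite{Fan2012}, \cite{Azriel2015} and \cite{ChenDoerge2020}. Such arguments involve two statistics at a time. Accordingly, \cite{Chen2014} assumed only that each pair of statistics is bivariate Normal, and obtained consistent estimators of the proportion of false nulls and of the FDR of an adaptive MTP. The result on the FDR requires a positive proportion of rejections. The simulations in that work, which use jointly Normal vectors, suggest that FDR control persists in sparse regimes where this requirement fails.

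Much is now known about the BH procedure of \cite{BH1995} without any condition on the number of rejections. Under arbitrary dependence its FDR can exceed the level $\alpha$ by a factor of order $\ln m$, where $m$ is the number of tests, and by no more \citep{Hommel1983,BY2001}. Bounds of order $\alpha\ln(1/\alpha)$ hold under certain forms of positive or negative dependence among the true nulls \citep{Su2018,Chi2022}. For jointly Normal statistics, the FDR can exceed $\alpha$ \citep{Dobriban2026}, even by a factor of order $\sqrt{\ln(1/\alpha)}$ \citep{Lei2026}, but the factor does not grow with $m$. This was shown by \cite{ShangGuo2026} for decaying correlations and by \cite{Wei2026} for all correlation matrices. Wei's bound is $O(\alpha\ln(1/\alpha))$ in general, and at most $2e\alpha$ when all means are zero.

However, Wei's proof uses log-concavity of the whole joint distribution, and so does not cover the model of \cite{Chen2014}. In the other direction, \cite{GF2013} showed that convergence of the empirical distribution of the null p-values does not ensure asymptotic FDR control, but that assumption is far weaker than prescribing every bivariate distribution to be Normal. We therefore ask: \emph{how large can the FDR be when the statistics are only pairwise Normal, and how does the answer depend on the $l_1$-norm of their correlation matrix?} To our knowledge, this question has not been studied.

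\subsection{Summary of main contributions}

Let $D$ bound the average absolute row sum of the correlation matrix. Firstly, we determine the worst-case FDR of the BH procedure up to absolute constants, uniformly in $m$, $D$ and $\alpha$. The factor $\ln m$ for arbitrary dependence becomes $\ln\min\{m,D/\alpha\}$ in general, and $\ln D$ when all means are zero.

Secondly, and this is the main step, we construct distributions whose bivariate margins are exactly Normal and which attain the order $\ln D$. They show that the FDR can tend to $1$ under weak dependence, with arbitrarily small positive correlations. So the bound of \cite{Wei2026} cannot be derived from bivariate distributions alone, and the requirement on rejections in \cite{Chen2014} cannot be dropped if the FDR is to be controlled.

Thirdly, for uncorrelated statistics, we show that the worst-case FDR is $(1+o(1))\alpha\ln(1/\alpha)$ as $\alpha\to0$. Under joint Normality it would be at most $\alpha$.

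\subsection{Notations and conventions}

We write $\PP$, $\EE$ and $\VV$ for probability, expectation and variance, and $\phi$ and $\tail$ for the density and upper tail probability of $\mathcal N(0,1)$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. We set $H_k=\sum_{j=1}^k j^{-1}$. For a function $f\ge0$ we put $f(C)=\int_Cf$ and $\|f\|=\int f$, and $(f\otimes f)(x,y)=f(x)f(y)$, with $f^{\otimes B}$ defined likewise. Symbols introduced in a proof are local to that proof.

\subsection{Organization of article}

Section~\ref{secModel} gives the model, the main theorem and the upper bounds. Section~\ref{secLower} gives the two lower bounds and their consequence for adaptive testing. Section~\ref{secDisc} discusses what remains open. All proofs are in the appendix.

\section{Multiple testing with pairwise Normal statistics}\label{secModel}

We describe the testing problem in Section~\ref{secSetup}, state the order of the worst-case FDR in Section~\ref{secMain}, and give upper bounds for a wider class of procedures in Section~\ref{secUpper}.

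\subsection{Model, p-values and procedures}\label{secSetup}

Call $\bz=(z_1,\ldots,z_m)$ \emph{pairwise Normal} if $z_i\sim\mathcal N(\mu_i,1)$ and each $(z_i,z_j)$ is bivariate Normal. Let $\bR=(\rho_{ij})$ be its correlation matrix. For $1\le D\le m$, let $\mathcal P(m,D)$ be the set of pairwise Normal distributions with arbitrary means and $\|\bR\|_1\le mD$. As in \cite{Chen2014}, a sequence of such vectors has a \emph{principal correlation structure} (PCS) with index $\beta$ if $m^{-2}\|\bR\|_1=O(m^{-\beta})$. This corresponds to $D=O(m^{1-\beta})$. Since the variances are $1$, $\beta$ is also the index of weak dependence.

We test either the point nulls $\mu_i=0$ with $p_i=2\tail(|z_i|)$, or the one-sided nulls $\mu_i\le0$ with $p_i=\tail(z_i)$. All results hold for both choices. Let $I_0$ index the $m_0$ true nulls, and put $\pi_0=m_0/m$ and $\pi_1=1-\pi_0$. If an MTP makes $R$ rejections, of which $V$ are true nulls, its false discovery proportion is $\FDP=V/\max\{R,1\}$, and $\FDR=\EE[\FDP]$.

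The BH procedure at level $\alpha\in(0,1)$ takes the largest $R\in\{0,\ldots,m\}$ such that at least $R$ p-values are at most $\alpha R/m$, and rejects the corresponding nulls. Given an estimator $\hat\pi_1\in[0,1]$ of $\pi_1$, the \emph{adaptive MTP} is the same rule at level $\alpha/(1-\hat\pi_1)$. This is the step-up form of the plug-in procedures in \cite{Storey2004} and \cite{Chen2014}.

\subsection{Order of the worst-case FDR}\label{secMain}

Let $W(m,D,\alpha)$ be the supremum over $\mathcal P(m,D)$ of the FDR of the BH procedure. Let $W_0(m,D,\alpha)$ be the same supremum when all means are zero, which is the worst-case size of the test of \cite{Simes1986}.

\begin{theorem}\label{thmMain}
There is an absolute constant $c>0$ such that, for all $m\ge1$, $D\in[1,m]$ and $\alpha\in(0,1)$, and with $M=\min\{m,D/\alpha\}$,
\begin{align}
c\min\{1,\alpha(1+\ln D)\}&\le W_0(m,D,\alpha)\le\alpha(6+\ln D),\label{eqMain0}\\
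c\min\{1,\alpha(1+\ln M)\}&\le W(m,D,\alpha)\le\alpha(6+\ln M).\label{eqMain}
\end{align}
\end{theorem}

Theorem~\ref{thmMain} identifies the correction that pairwise Normality calls for. The BH procedure run at level $\alpha/(12+2\ln M)$ has FDR at most $\alpha$ on all of $\mathcal P(m,D)$. Conversely, for $\alpha<c$, any level with this guarantee is at most $\alpha/\{c(1+\ln M)\}$. Thus a correction free of $m$ suffices under a PCS with index $1$. For every index $\beta<1$, the correction must have order $\ln m$, as it does for arbitrary dependence.

\subsection{Upper bounds without a condition on the number of rejections}\label{secUpper}

The upper bounds use only the null statistics. They apply to any valid p-values, including those for a bounded null.

\begin{theorem}\label{thmUpper}
Let $m_0\ge1$. Suppose that $(z_i)_{i\in I_0}$ is pairwise Normal, and that each $p_i$, $i\in I_0$, is a function of $z_i$ with $\PP(p_i\le t)\le t$ for all $t\geq 0$. Put $D_0=m_0^{-1}\sum_{i,j\in I_0}|\rho_{ij}|$.
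\begin{enumerate}
\item For any MTP and $a\in(0,1]$, let $\mathcal E_a$ be the event that every rejected p-value is at most $aR/m_0$. Then
\[
\EE[\FDP\,1_{\mathcal E_a}]\le a\{6+\ln(D_0/a)\}.
\]
\item If $m_0=m$, the BH procedure has $\FDR\le\alpha(6+\ln D_0)$.
\item Fix $\alpha,\rho\in(0,1)$. If $m_0=m$, $\max_{i\ne j}|\rho_{ij}|\le\rho$, and there is a PCS with index $\beta>2\rho/(1+\rho)$, then the BH procedure has $\limsup_{m\to\infty}\FDR\le6\alpha$.
\end{enumerate}
\end{theorem}

For the adaptive MTP, take $a=\alpha/(1-\varepsilon)\le1$ in the first assertion. This gives
\[
\FDR\le a\{6+\ln(D_0/a)\}+\PP\{1-\hat\pi_1<(1-\varepsilon)\pi_0\},
\]
whatever the sparsity of the false nulls. The proof of Theorem~\ref{thmUpper} combines known devices. Small values of $R$ are handled by the harmonic sum of \cite{BY2001}, truncated as in Corollary~2.3 of \cite{Wei2026}. Large values are handled by second moments at dyadic thresholds, as in \cite{ShangGuo2026}. The substance of Theorem~\ref{thmMain} is that this simple argument loses only a constant.

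\section{Least favorable distributions under weak dependence}\label{secLower}

The two parts of $\ln(D/\alpha)$ have different sources. Section~\ref{secCorr} obtains $\ln D$ from dependence among the true nulls. Section~\ref{secUncorr} obtains $\ln(1/\alpha)$ from dependence between the true and the false nulls.

\subsection{Lower bound for the case of correlated statistics}\label{secCorr}

\begin{theorem}\label{thmBlock}
The following hold for the BH procedure.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that $W_0(m,D,\alpha)\ge1-D^{-c\alpha}$ for all $m\ge1$, $D\in[1,m]$ and $\alpha\in(0,1)$.
\item Fix $\alpha,\rho\in(0,1)$. For all large $m$ there is a centered, pairwise Normal vector made of independent blocks, with correlation $\rho$ within each block, such that
\[
m^{-2}\|\bR\|_1=O(m^{-\rho})\qquad\text{and}\qquad\FDR\ge1-m^{-c_\rho\alpha}.
\]
Here $c_\rho>0$ depends only on $\rho$.
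\end{enumerate}
\end{theorem}

The correlation matrix in the second assertion is harmless under joint Normality. The centered, jointly Normal vector with this matrix has $\FDR\le\alpha$, by \cite{BY2001} for one-sided p-values and by \cite{Karlin1981} and \cite{Sarkar1998} for two-sided ones. So two vectors can share all their bivariate distributions while one has FDR at most $\alpha$ and the other has FDR close to $1$.

The idea of the construction is as follows. Given its common factor $w$, an equicorrelated Normal block is an i.i.d.\ sample from a density $f_w$. Its bivariate density is therefore a mixture of the products $f_w\otimes f_w$. Any other representation of this function as a mixture of products $g\otimes g$ with $g\ge0$ gives a block with the same pairs. Now a single large statistic is typically explained by one value of $w$, whereas two large statistics are explained by a considerably larger value. We gather the isolated large statistics produced by the first value into clusters, each just big enough to trigger a rejection. The additional pairs are cancelled by slightly altering $f_w$ at larger values of $w$. The cancellation is exact, and it keeps the densities non-negative provided that we work on the event that the whole block lies in a bounded interval. It can be carried out at order $\ln D$ thresholds at once.

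The failure is not confined to the case where all means are zero.

\begin{corollary}\label{corSparse}
Fix $\alpha,\beta,s\in(0,1)$ and $\mu_*<\infty$. For each $m$, take any mean vector with at most $m^{1-s}$ nonzero entries, all at most $\mu_*$ in absolute value. There are pairwise Normal vectors with these means and a PCS with index $\beta$ such that the FDR of the adaptive MTP tends to $1$ whenever $\PP(\hat\pi_1\le1/2)\to1$.
\end{corollary}

The condition on $\hat\pi_1$ holds for $\hat\pi_1=0$ and for every consistent estimator. For the point null it also holds for the estimator of \cite{Jin2008}, truncated to $[0,1]$, at frequency $\sqrt{2\gamma\ln m}$ with $2\gamma<\beta$. Indeed, before truncation that estimator has mean between $0$ and $2\pi_1$, and its variance tends to $0$ by Theorem~3.2 of \cite{Chen2014}. The corollary covers the means in the three sparse regimes simulated in Section~4.1 of that work. Hence the FDR control observed there does not follow from pairwise Normality and a PCS. There is no conflict with Theorem~2.2 of that work, which assumes a positive proportion of rejections.

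\subsection{Lower bound for the case of uncorrelated statistics}\label{secUncorr}

The class $\mathcal P(m,1)$ consists of the distributions of pairwise independent Normal statistics.

\begin{theorem}\label{thmIndep}
There is an absolute constant $c>0$ such that
\begin{equation}\label{eqIndep}
W(m,1,\alpha)\ge c\alpha\,(1+\ln\min\{m,1/\alpha\})
\end{equation}
for all $m\ge1$ and $\alpha\in(0,1)$. Moreover, for each fixed $D\ge1$,
\begin{equation}\label{eqSharp}
\sup_{m\ge D}W(m,D,\alpha)=(1+o(1))\,\alpha\ln(1/\alpha)\qquad\text{as }\alpha\to0.
\end{equation}
\end{theorem}

In the examples, the true nulls are mutually independent, and the number of small non-null p-values is adjusted to the smallest null p-value. This strategy is due to \cite{Su2018}, whose non-null p-values may be arbitrary functions of the null ones. Here the false nulls have a common Normal distribution and are pairwise independent, and each of them is independent of the whole vector of true nulls. By \eqref{eqSharp}, these restrictions do not reduce even the leading constant.

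\section{Discussion}\label{secDisc}

Bivariate distributions suffice for laws of large numbers at a fixed threshold. When rejections are few, the BH procedure chooses among many thresholds, and the rest of the joint distribution can then change the FDR by an unbounded factor. Our results concern the worst case. The constant in Theorem~\ref{thmBlock} is very small, and we make no claim that the examples have a large FDR at the dimensions met in practice.

Three questions remain open. The first is the best constant in front of $\ln D$. The second is the critical PCS index when correlations are at most $\rho$: by Theorems~\ref{thmUpper} and~\ref{thmBlock}, a dimension-free bound for the Simes test fails at index $\rho$ and holds asymptotically above $2\rho/(1+\rho)$. The third is whether joint Normality of every $r$ statistics, for some fixed $r\ge3$, restores a dimension-free bound.

\appendix

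\section{Proofs}

We prove Theorem~\ref{thmUpper}, Theorem~\ref{thmBlock}, Corollary~\ref{corSparse} and Theorem~\ref{thmIndep} in this order, and then deduce Theorem~\ref{thmMain}.

\subsection{Proof of Theorem~\ref{thmUpper}}

If a positive random variable $r$ satisfies $\PP(r\le k)\le bk$ for $k=1,\ldots,K$, summation by parts gives
\begin{equation}\label{eqAbel}
\EE\bigl[1_{\{r\le K\}}/\lceil r\rceil\bigr]\le bH_K .
\end{equation}
We also use $H_{\lceil x\rceil}\le\ln x+3/2$ for $x\ge1$.

Put $r_i=m_0p_i/a$ and $V(k)=\#\{i\in I_0:r_i\le k\}$. By \cite{Gebelein1941}, square-integrable functions of the two components of a bivariate Normal pair with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Hence
\[
\EE V(k)\le ak\qquad\text{and}\qquad\VV\,V(k)\le D_0ak.
\]
On $\mathcal E_a$, each rejected null has $\lceil r_i\rceil\le R$. By \eqref{eqAbel}, the event $\mathcal E_a\cap\{R\le K\}$ contributes at most $aH_K$ to the FDR. Let $K_l=2^lK$ for $l\ge0$. On $\mathcal E_a\cap\{K_l<R\le K_{l+1}\}$,
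\[
\FDP\le\frac{V(K_{l+1})}{K_l}\le2a+\frac{|V(K_{l+1})-\EE V(K_{l+1})|}{K_l}.
\]
The supremum over $l$ of the last term has expectation at most $(\sum_l2D_0a/K_l)^{1/2}=(4D_0a/K)^{1/2}$. The choice $K=\lceil D_0/a\rceil$ proves the first assertion.

For the second, take $a=\alpha$. We may assume $\alpha\le1/4$, so that $\EE V(K_{l+1})\le K_l/2$. Since all nulls are true, Chebyshev's inequality gives
\begin{equation}\label{eqCheb}
\PP(R>K)\le\sum_{l\ge0}\PP\{V(K_{l+1})>K_l\}\le\sum_{l\ge0}\frac{4\,\VV\,V(K_{l+1})}{K_l^2}\le\frac{16D_0\alpha}{K}.
\end{equation}
Now take $K=\lceil16D_0\rceil$.

For the third, let $f_k$ and $g_k$ be the orthonormal Hermite coefficients of two indicator functions whose Normal means are at most $t$. The hypercontractive inequality of \cite{Nelson1973} states that $\sum_k\rho^kf_k^2\le(\EE|f|^{1+\rho})^{2/(1+\rho)}$. At correlation $\rho_{ij}$, the covariance of the indicators is therefore at most
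\[
\sum_{k\ge1}|\rho_{ij}|^k|f_kg_k|\le\frac{|\rho_{ij}|}{\rho}\sum_{k\ge1}\rho^k|f_kg_k|\le\frac{|\rho_{ij}|}{\rho}\,t^{2/(1+\rho)}.
\]
So $\VV\,V(k)\le\alpha k+\rho^{-1}\|\bR\|_1(\alpha k/m)^{2/(1+\rho)}$. With $K=16$, the second sum in \eqref{eqCheb} is at most $\alpha+O(m^{2\rho/(1+\rho)-\beta})$. Since $H_{16}+1<6$, the assertion follows. \qed

\subsection{Two auxiliary lemmas}

The first lemma removes one product from a sum of products while keeping all factors non-negative.

\begin{lemma}\label{lemRemove}
Let $f_k\ge0$ be finitely many functions, let $\nu_k>0$ and $v\ge0$, and let $h=\sum_kc_kf_k\ge0$ with real $c_k$. Suppose that $v\sum_kc_k^2/\nu_k\le1$ and that $v|c_k|h\le\nu_kf_k$ for all $k$. Then there are functions $\tilde f_k\ge0$ with
\[
\sum_k\nu_kf_k\otimes f_k-v\,h\otimes h=\sum_k\nu_k\tilde f_k\otimes\tilde f_k.
\]
\end{lemma}

\begin{proof}
Put $S=\sum_kc_k^2/\nu_k$ and $\theta=v/(1+\sqrt{1-vS})$. Then $0\le\theta\le v$ and $2\theta-\theta^2S=v$. Take $\tilde f_k=f_k-\theta c_kh/\nu_k$ and expand.
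\end{proof}

The second gives a sharply peaked polynomial whose highest degree is less than $3/2$ times its lowest degree.

\begin{lemma}\label{lemPoly}
For each odd $n\geq 1$ there is a polynomial $Q(s)=\sum_{k=6n}^{9n-2}q_ks^k$ with $\sum_k|q_k|\le e^{7n}$ such that
\[
0\le Q(s)\le\min\{1,(n|s-1|)^{-2}\}\ \text{ on }[0,7/6],\qquad Q(s)\ge\frac12\ \text{ if }|s-1|\le\frac1{20n}.
\]
\end{lemma}

\begin{proof}
With $T_n$ the Chebyshev polynomial, which is odd, let
\[
Q(s)=\{s^6(7-6s)\}^n\left\{\frac{T_n(s-1)}{n(s-1)}\right\}^2.
\]
The absolute coefficients of $T_n$ sum to at most $3^n$, by its recurrence. Hence those of $Q$ sum to at most $13^n36^n\le e^{7n}$. On $[0,7/6]$ we have $0\le s^6(7-6s)\le1$. Writing $s-1=\sin\theta$ with $|\theta|\le\pi/2$, the second factor equals $\{\sin(n\theta)/(n\sin\theta)\}^2$. This gives the upper bound. If $|s-1|\le1/(20n)$, the first factor is at least $\{1-36(s-1)^2\}^n\ge0.9$ by Bernoulli's inequality. The second is at least $0.9$ because $n|\theta|\le\pi/40$.
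\end{proof}

\subsection{Proof of Theorem~\ref{thmBlock}}

Define $x_*>0$ by $\tail(x_*)=\alpha/(2m)$. Say that a group of statistics \emph{triggers} if, for some $k\ge1$, at least $k$ of them satisfy $2\tail(z_i)\le\alpha k/m$. Both kinds of p-value satisfy $p_i\le2\tail(z_i)$. So the BH procedure makes a rejection whenever some group triggers. We need the following lemma, which is proved in Section~\ref{secBlockProof}.

\begin{lemma}\label{lemBlock}
For each $\tau_0\in(0,1]$ there are $A_0,c_0>0$, depending only on $\tau_0$, with the following property. Let $A_0\le A\le x_*/\sqrt{1+\tau_0^2}$. Then there are an integer $B$ with $2\le B\le e^{A^2/2}$ and a centered, exchangeable, pairwise Normal vector of length $B$, with correlation $1-A^2/x_*^2$, that triggers with probability at least $c_0\alpha A^2B/m$.
\end{lemma}

If $B\le m$, take $\lfloor m/B\rfloor\ge m/(2B)$ independent copies of this block, and let the other statistics be independent $\mathcal N(0,1)$. Then
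\begin{equation}\label{eqCopies}
\|\bR\|_1\le mB\qquad\text{and}\qquad\FDR\ge1-\exp(-c_0\alpha A^2/2).
\end{equation}
For all $m$ above an absolute constant, the standard bounds on $\tail$ give $\ln m\le x_*^2\le2\ln(m/\alpha)$.

For the first assertion, take $\tau_0=1$ and $A^2=\frac12\ln D$. If $D$ exceeds a suitable absolute constant $D_1$, the lemma applies and $B\le D$. Then \eqref{eqCopies} gives $W_0\ge1-D^{-c_0\alpha/4}$. If $D\le D_1$, independent statistics give $W_0\ge\alpha\ge1-D^{-c\alpha}$, provided that $c\ln D_1\le1$.

For the second assertion, take $\tau_0^2=\min\{1,\rho/(1-\rho)\}$ and $A=x_*\sqrt{1-\rho}$. The correlation is then $\rho$. For large $m$ we have $B\le(m/\alpha)^{1-\rho}\le m$ and $A^2\ge(1-\rho)\ln m$, and \eqref{eqCopies} gives the claim. \qed

\subsection{Proof of Lemma~\ref{lemBlock}}\label{secBlockProof}

Put $\sigma=x_*/A$ and $\tau^2=\sigma^2-1\ge\tau_0^2$. A constant $\kappa\in(0,1/100]$, depending only on $\tau_0$, will be fixed in Part~IV. The constant $A_0$ is then taken large in terms of $\kappa$. Set
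\[
d=\kappa A,\qquad\ell=\kappa^2A,\qquad J=\lfloor\ell d\rfloor-1,\qquad B=\lfloor\exp(A^2/2-4d^2)\rfloor,
\]
so that $A\ell=d^2$. Let $n$ be an odd integer in $[70d^2,70d^2+2]$, and put $\delta=d/n$. The constants implied by $O(d^2)$ below depend only on $\tau_0$, and not on $\kappa$. We take $A_0$ so large that $\ell\ge1$ and $\ln A\le d^2$, so that powers of $A$ are absorbed in $e^{O(d^2)}$.

The proof has five parts. Part~I reduces the problem to a factorization, Parts~II and~III prepare its ingredients, Part~IV constructs it, and Part~V bounds the probability of triggering.

\medskip\noindent\textbf{Part I: reduction to a factorization.}
Let $w\sim\mathcal N(-\tau^2A,\tau^2)$, with density $\lambda$. Given $w$, let $u_1,\ldots,u_B$ be independent $\mathcal N(w,1)$. The variables
\begin{equation}\label{eqZ}
z_i=x_*+(u_i-A)/\sigma
\end{equation}
are standard Normal with common correlation $\rho=\tau^2/\sigma^2=1-A^2/x_*^2$. Define
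\[
I=[-A-2\ell,\ A+2\ell+9d],\qquad U=[-2\ell,2\ell],\qquad f_w(u)=\phi(u-w)1_I(u).
\]
For $w\in[-2\ell,2\ell+9d]$ we have $1-\|f_w\|\le2\tail(A)\le e^{-A^2/2}$, and therefore
\begin{equation}\label{eqMass}
\|f_w\|^B\ge1-e^{-4d^2}\ge3/4.
\end{equation}
The restriction to $I^B$ of the distribution of $(u_i)$ has density $\int\lambda(w)f_w^{\otimes B}\,dw$. Each of its bivariate margins has density
\[
\mathcal K=\int\lambda(w)\|f_w\|^{B-2}f_w\otimes f_w\,dw.
\]
Suppose that also $\mathcal K=\int g\otimes g\,d\Pi(g)$ for a measure $\Pi$ on non-negative functions on $I$, where functions of integral zero are discarded. Keep the distribution of $(u_i)$ outside $I^B$, and on $I^B$ replace its density by
\begin{equation}\label{eqNew}
\int\|g\|^2\,(g/\|g\|)^{\otimes B}\,d\Pi(g).
\end{equation}
Every bivariate margin of \eqref{eqNew} is $\mathcal K$. In particular, the total mass is unchanged. We thus obtain an exchangeable probability distribution under which the pairs of \eqref{eqZ} have exactly their original bivariate Normal distribution. It remains to choose $\Pi$.

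\medskip\noindent\textbf{Part II: thresholds and cluster sizes.}
For $1\le j\le J$ let
\[
y_j=A-j/d,\qquad C_j=[y_j-1/A,\ y_j+1/A]\subset[A-\ell,A].
\]
The map \eqref{eqZ} sends $C_j$ to an interval $[x_j,x_j+2/x_*]$ with $x_*/2\le x_*-\ell/\sigma\le x_j\le x_*$. Put $k_j=\lceil\tail(x_j)/\tail(x_*)\rceil$. If at least $k_j$ of the $u_i$ lie in $C_j$, the block triggers.

Since $x\le\phi(x)/\tail(x)\le2x$ for $x\ge1$, we have $k_j\le2e^{2x_*\ell/\sigma}=2e^{2d^2}$, and
\[
\PP(u_1\in C_j)\ge(1-e^{-2x_j/x_*})\tail(x_j)\ge\frac{\tail(x_j)}2\ge\frac{\alpha k_j}{8m}.
\]
In the Normal model, $w$ given $u_1=u$ is $\mathcal N(\rho(u-A),\rho)$. For $u\in C_j$ its mean lies in $[-\ell,0]$, so it gives $U$ probability at least $1/2$. Consequently
\begin{equation}\label{eqCell}
\int_U\lambda(w)f_w(C_j)\,dw\ge\frac{\alpha k_j}{16m}.
\end{equation}
For $w\in U$ define
\[
N_j=N_j(w)=\frac{256\,k_j}{Bf_w(C_j)}.
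\]
We have $(2/A)\phi(A+2\ell)\le f_w(C_j)\le(2/A)\phi(A-3\ell)$. Thus $e^{-O(d^2)}\le Bf_w(C_j)\le e^{-d^2}$, and
\begin{equation}\label{eqN}
J\le e^{d^2}\le N_j\le e^{O(d^2)}.
\end{equation}

\medskip\noindent\textbf{Part III: the portion of $f_w$ near a threshold.}
With $Q$ from Lemma~\ref{lemPoly}, put $X_j(u)=Q(e^{\delta(u-y_j)})$ for $u\in I$. Write $y=u-y_j$. On $I$ we have $y\le10d$, so $\delta y\le1/7<\ln(7/6)$ and $0\le X_j\le1$.

If $|\delta y|\le1$, then $|e^{\delta y}-1|\ge\delta|y|/2$ and $X_j\le4/(dy)^2$. If $\delta y<-1$, then $X_j\le4/n^2$. On $C_j$ we have $|e^{\delta y}-1|\le2\kappa/n$. As the $y_j$ are spaced by $1/d$, it follows that
\begin{equation}\label{eqBumps}
\sum_jX_j\le2+\frac{8\pi^2}6+\frac{4J}{n^2}\le16\ \text{ on }I,\qquad X_j\ge\frac12\ \text{ on }C_j.
\end{equation}

Fix $w\in U$ and let $h_j=f_wX_j/16$, so that $\sum_jh_j\le f_w$. For $6n\le k\le9n-2$ put $a_k=k\delta\in[6d,9d]$. The identity $f_w(u)e^{a(u-w)-a^2/2}=f_{w+a}(u)$ gives the exact expansion
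\[
h_j=\sum_kc_{jk}f_{w+a_k},\qquad c_{jk}=\frac{q_k}{16}\exp\{-a_k(y_j-w)+a_k^2/2\}.
\]
Since $|y_j-w-A|\le3\ell$ and $n=O(d^2)$,
\begin{equation}\label{eqCoef}
|c_{jk}|\le\exp\{-Aa_k+O(d^2)\}.
\end{equation}
Next, $y\le10d$ implies $a_ky\le6dy+30d^2$, and so $X_j(u)\le\exp\{6d(u-A)+O(d^2)\}$ on $I$. Hence, for every $k$ and all $u\in I$,
\begin{equation}\label{eqRatio}
\frac{h_j(u)}{f_{w+a_k}(u)}\le\exp\{-6dA-(a_k-6d)u+O(d^2)\}\le\exp\{-3dA+O(d^2)\}.
\end{equation}
The last step uses $0\le a_k-6d\le3d$ and $u\ge-A-2\ell$.

\medskip\noindent\textbf{Part IV: the factorization.}
Still with $w\in U$ fixed, let $\xi_1,\ldots,\xi_J$ be independent, with $\xi_j=N_j$ with probability $1/N_j$ and $\xi_j=0$ otherwise. The random function
\[
g_w=f_w-\sum_jh_j+\sum_j\xi_jh_j
\]
is non-negative. As $\xi_j$ has mean $1$ and variance $N_j-1$,
\begin{equation}\label{eqExcess}
\EE[g_w\otimes g_w]=f_w\otimes f_w+\sum_j(N_j-1)\,h_j\otimes h_j.
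\end{equation}
To cancel the last sum, put
\[
v_j=\frac{\lambda(w)(N_j-1)}4,\qquad\nu_k=\frac{\lambda(w+a_k)}{12nJ}.
\]
We have $\lambda(w)/\lambda(w+a)=\exp\{Aa+(2wa+a^2)/(2\tau^2)\}$. With \eqref{eqN}, this gives $v_j/\nu_k\le\exp\{Aa_k+O(d^2)\}$. By \eqref{eqN}, \eqref{eqCoef} and \eqref{eqRatio}, each of the three quantities
\begin{equation}\label{eqThree}
v_j\sum_k\frac{c_{jk}^2}{\nu_k},\qquad\sup_I\frac{v_j|c_{jk}|h_j}{\nu_kf_{w+a_k}},\qquad\sum_jN_j\|h_j\|
\end{equation}
is at most $\exp(-3dA+Cd^2)$, where $C\geq 1$ depends only on $\tau_0$. Fix $\kappa=\min\{1/100,1/C\}$. Then all three are at most $e^{-2dA}\le1/4$.

For each $j$, Lemma~\ref{lemRemove} now applies to $v_j$, $h_j$ and the functions $f_{w+a_k}$. It gives functions $\tilde f_{wjk}\ge0$, which are measurable in $w$ by their explicit form. Summing over $j$ and using \eqref{eqExcess}, we obtain
\begin{equation}\label{eqSwap}
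\frac{\lambda(w)}4f_w\otimes f_w+\sum_{j,k}\nu_kf_{w+a_k}\otimes f_{w+a_k}
=\frac{\lambda(w)}4\EE[g_w\otimes g_w]+\sum_{j,k}\nu_k\tilde f_{wjk}\otimes\tilde f_{wjk}.
\end{equation}
Integrate over $w\in U$. The left side becomes $\int\tilde\lambda(w)f_w\otimes f_w\,dw$, where $\tilde\lambda$ vanishes outside $[-2\ell,2\ell+9d]$. There are at most $3nJ$ pairs $(j,k)$, so $\tilde\lambda\le\lambda/2$. By \eqref{eqMass}, $\tilde\lambda(w)\le\lambda(w)\|f_w\|^{B-2}$ for all $w$.

Thus $\mathcal K$ is the integral over $U$ of the right side of \eqref{eqSwap}, plus a non-negative mixture of the products $f_w\otimes f_w$. This representation defines $\Pi$.

\medskip\noindent\textbf{Part V: the probability of triggering.}
We use only the part of \eqref{eqNew} that comes from the functions $g_w$. By \eqref{eqMass} and the bound on the third quantity in \eqref{eqThree}, we always have $1/2\le\|g_w\|\le2$. If $\xi_j\ne0$, then \eqref{eqBumps} gives
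\[
\frac{g_w(C_j)}{\|g_w\|}\ge\frac{N_jf_w(C_j)}{64}=\frac{4k_j}B.
\]
In a sample of size $B$ from $g_w/\|g_w\|$, the number of points in $C_j$ is then binomial with mean at least $4k_j$. By Chebyshev's inequality, it is at least $k_j$ with probability at least $1/2$.

By \eqref{eqN}, $\sum_jN_j^{-1}\le1$, so some $\xi_j$ is nonzero with probability at least $\frac12\sum_jN_j^{-1}$. Using $\|g_w\|^2\ge1/4$ and \eqref{eqCell}, the block triggers with probability at least
\[
\frac1{64}\int_U\lambda(w)\sum_j\frac1{N_j(w)}\,dw
=\frac B{2^{14}}\sum_j\frac1{k_j}\int_U\lambda(w)f_w(C_j)\,dw\ge\frac{\alpha JB}{2^{18}m}.
\]
Finally, $J\ge\kappa^3A^2/2$ when $A_0$ is large. \qed

\subsection{Proof of Corollary~\ref{corSparse}}

Use the block from the second assertion of Theorem~\ref{thmBlock} with $\rho=\beta$. For large $m$, place $\lfloor m/(2B)\rfloor$ independent copies on coordinates with mean zero, and let all other statistics be independent. The vector has a PCS with index $\beta$. As in \eqref{eqCopies}, some block triggers with probability tending to $1$. The adaptive MTP rejects whatever the BH procedure rejects, so $\PP(R\ge1)\to1$.

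The likelihood ratio of $\mathcal N(\mu_i,1)$ to $\mathcal N(0,1)$ has moments of every order, bounded uniformly for $|\mu_i|\le\mu_*$. H\"older's inequality gives $\PP(p_i\le t)\le Ct^{1-s/2}$. Hence $\PP(p_i\le2\alpha k/m)\le C'm^{s/2-1}k$ for all $k\ge1$.

On $\{\hat\pi_1\le1/2\}$, every rejected p-value is at most $2\alpha R/m$. By \eqref{eqAbel}, the fraction of rejections that have $\mu_i\ne0$ has expectation at most $m^{1-s}C'm^{s/2-1}H_m\to0$ on this event. So $\FDP\to1$ in probability. \qed

\subsection{Two lemmas on counts}

The next lemma shows that cell counts can be prescribed on a rare event without destroying pairwise independence.

\begin{lemma}\label{lemComplete}
Let $F$ be a distribution and $E_0,E_1,\ldots,E_J$ a measurable partition of $\mathbb R$ such that $a_j=nF(E_j)$, $1\le j\le J$, are integers not smaller than $2J$. Let $\mathbf Y$ be a random vector, and let $\Omega_l$ be finitely many disjoint events determined by $\mathbf Y$, with total probability $q$. For each $l$, prescribe a distribution with mean zero for $\Delta\in\mathbb Z^J$, under which
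\[
a_j+\Delta_j\ge0,\qquad\sum_j(a_j+\Delta_j)\le n,\qquad|\Delta_j|\le T\sqrt{a_j},
\]
where $T\ge1$. Suppose that $\varepsilon=\max_ja_j/n+qT^2\le1/(2J)$. Then there are pairwise independent $X_1,\ldots,X_n$ with distribution $F$, each independent of $\mathbf Y$, such that:
\begin{enumerate}
\item given $\mathbf Y$, on $\Omega_l$, their counts in $E_1,\ldots,E_J$ are $a+\Delta$ with the prescribed distribution;
\item given $\mathbf Y$ and the cells in which they lie, they are independent, each with distribution $F$ conditioned on its cell.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega=\bigcup_l\Omega_l$, and let $\Gamma=\mathrm{diag}(a)-aa^\top/n$ be the multinomial covariance matrix. We first define $\Delta$ off $\Omega$, with mean zero and covariance matrix
\[
\Gamma'=\bigl(\Gamma-\EE[\Delta\Delta^\top1_\Omega]\bigr)/(1-q).
\]
Put $L_j=\lceil\sqrt{2Ja_j}\rceil\le a_j$ and $\gamma_{ij}=\Gamma'_{ij}/(L_iL_j)$. The $(i,j)$ entry of $(1-q)\Gamma'-\mathrm{diag}(a)$ is at most $\varepsilon\sqrt{a_ia_j}$ in absolute value, and $L_i/L_j\le2\sqrt{a_i/a_j}$. Since $1-\varepsilon\ge2(J-1)\varepsilon$, we get $\gamma_{ii}\ge\sum_{j\ne i}|\gamma_{ij}|$. Also $\sum_i\gamma_{ii}\le1$, because $q\le1/2$ and hence $\Gamma'_{ii}\le2a_i$.

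Let $e_i$ be the unit vectors, and let $\pm$ be a fair sign. Off $\Omega$, take $\Delta=\pm(L_ie_i+\mathrm{sgn}(\gamma_{ij})L_je_j)$ with probability $|\gamma_{ij}|$ for $i<j$. Take $\Delta=\pm L_ie_i$ with probability $\gamma_{ii}-\sum_{j\ne i}|\gamma_{ij}|$, and $\Delta=0$ otherwise. This has covariance matrix $\Gamma'$. The counts $a+\Delta$ are non-negative and sum to at most $2\sum_ja_j\le n$.

Now $N=a+\Delta$ satisfies $\EE[N\mid\mathbf Y]=a$ and has covariance matrix $\Gamma$. Put $N_0=n-\sum_{j\ge1}N_j$. Assign the $n$ indices to the cells uniformly at random subject to these counts, and draw the $X_i$ as in the second property. Given $\mathbf Y$, each $X_i$ has distribution $F$. Two distinct indices fall in $E_i$ and $E_j$ with probability
\[
\frac{\EE[N_iN_j-1_{\{i=j\}}N_i]}{n(n-1)}=F(E_i)F(E_j),\qquad0\le i,j\le J,
\]
since the first two moments of the counts are multinomial. This proves pairwise independence.
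\end{proof}

\begin{lemma}\label{lemCount}
If $S(k)$ is the number of points of a finite i.i.d.\ sample that are at most $k$, then
\[
\EE\sup_{k\le K}\{S(k)-\EE S(k)\}^2\le4\,\EE S(K).
\]
If $Z$ is the sum of two such processes and a non-negative constant, and $\EE Z(k)\le(1-\gamma)k$ for all $k\ge K$ with $\gamma,K>0$, then
\[
\PP\{Z(k)\ge k\text{ for some }k\ge K\}\le32/(\gamma^2K).
\]
\end{lemma}

\begin{proof}
By \cite{Massart1990}, the empirical distribution function $\hat F$ of $N$ i.i.d.\ points from $F$ satisfies $\PP(N\sup|\hat F-F|^2>x)\le2e^{-2x}$. So, given $S(K)=N$, the supremum over $k\le K$ of $|S(k)-N\,\EE S(k)/\EE S(K)|$ has second moment at most $N$. Also $\VV\,S(K)\le\EE S(K)$. The triangle inequality gives the first claim. By that claim and Markov's inequality, $Z(k)\ge k$ somewhere in $[2^iK,2^{i+1}K]$ with probability at most $8\cdot2^{i+1}K/(\gamma2^iK)^2$. Sum over $i\ge0$.
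\end{proof}

\subsection{Proof of Theorem~\ref{thmIndep}}

Both lower bounds use the following scheme. The true nulls form a vector $\mathbf Y$ of $m-n$ independent $\mathcal N(0,1)$ variables. The $n$ false nulls have distribution $F=\mathcal N(\mu,1)$ with $\mu>0$. Put $r_i=mp_i/\alpha$ and $Z(k)=\#\{i:r_i\le k\}$, so that $R$ is the largest integer $k$ with $Z(k)\ge k$. Let $G(k)$ be the expected number of false nulls with $r_i\le k$. The function $G$ is concave with $G(0)=0$, because the density of a non-null p-value is decreasing.

We will specify integers $0=b_0<b_1<\cdots<b_J<n$ and a number $K>b_J$ with $\alpha K<1$. By continuity, we can choose $\mu$ so that $G(K)=b_J$. Define $k_j$ by $G(k_j)=b_j$, and let $E_j$ be the set of values of a statistic for which $k_{j-1}<r_i\le k_j$. Thus $a_j=b_j-b_{j-1}$.

Each $\Omega_l$ will be the event that exactly one true null has $r_i\le K$, and that this $r_i$ lies in a specified subinterval of $(0,K]$. If that subinterval has length $t$, then
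\begin{equation}\label{eqOmega}
\PP(\Omega_l)\ge\pi_0\alpha t(1-\alpha K),
\end{equation}
and the total probability of these events is $q\le\alpha K$. We generate the false nulls by Lemma~\ref{lemComplete}, which gives a member of $\mathcal P(m,1)$.

Condition on $\Omega_l$ and on the counts, and let $S$ be the number of false nulls with $r_i\le K$. For $k\ge K$, the process $Z$ has the form required in Lemma~\ref{lemCount}, and its conditional mean is at most
\begin{equation}\label{eqMean}
S+1+\frac{n-S}{n-b_J}\{G(k)-b_J\}+\alpha k.
\end{equation}

\medskip\noindent\textbf{Part I: proof of \eqref{eqIndep}.}
Let $M=\min\{m,1/\alpha\}$. Since $W\ge\alpha$, we may assume that $M$ exceeds a large absolute constant. Take
\[
n=\lfloor m/2\rfloor,\qquad J=\lfloor\tfrac18\log_2M\rfloor,\qquad b_j=2^{j+3}\lceil M^{1/8}\rceil\ \ (j\geq 1),\qquad K=4b_J=O(M^{1/4}).
\]
By concavity, $k_j\le4b_j$, and $G(k)\le k/4$ for $k\ge K$.

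For $1\le l\le J-2$, define $\Omega_l$ by the interval $(2b_l,4b_l]$. On $\Omega_l$, let the count vector be $4b_le_l$ with probability $1/9$, and $(9a-4b_le_l)/8$ otherwise. These are non-negative integer vectors, since $a_l\ge b_l/2$ and all $b_j$ are multiples of $8$. Their sums are at most $2b_J\le n$, the mean is $a$, and we may take $T=8\sqrt{b_J}$. Then $\varepsilon=O(M^{-1/2})$, so Lemma~\ref{lemComplete} applies.

Suppose that $\Omega_l$ holds and the count vector is $4b_le_l$. Then $Z(k)=4b_l+1$ for $4b_l\le k\le K$. Also $S=4b_l\le K/4$, so \eqref{eqMean} is at most $2k/3$ for $k\ge K$. By Lemma~\ref{lemCount}, with conditional probability at least $1/2$ we have $R=4b_l+1$ and $V=1$. By \eqref{eqOmega}, $\PP(\Omega_l)\ge\alpha b_l/2$. Therefore
\[
\FDR\ge\sum_{l=1}^{J-2}\frac{\alpha b_l}2\cdot\frac19\cdot\frac12\cdot\frac1{5b_l}=\frac{(J-2)\alpha}{180},
\]
which proves \eqref{eqIndep}.

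\medskip\noindent\textbf{Part II: proof of \eqref{eqSharp}.}
The upper bound follows from \eqref{eqBHupper} below, which uses only Theorem~\ref{thmUpper}. For the lower bound, fix $\eta\le1/10$ with $1/\eta$ an integer. We let $\alpha\to0$, and for each $\alpha$ take $m$ sufficiently large. Put
\[
L=\ln(1/\alpha),\qquad n=\lfloor\eta m\rfloor,\qquad b_j=\lceil(1+\eta)^j\alpha^{-\eta}\rceil,\qquad d_j=\lceil L\sqrt{b_j}\rceil\qquad(j\geq 1).
\]
Let $J$ be the largest index with $b_J\le\alpha^{\eta-1}$, and let $K=b_J+L\sqrt{b_J}$. Then $J\sim(1-2\eta)L/\ln(1+\eta)$.

We first show that $G(1)\le1$ for large $m$. Let $x(k)$ be the positive value of a statistic at which $r_i=k$. Let $\Lambda(x)$ be $e^{\mu x-\mu^2/2}$ for one-sided p-values and $e^{-\mu^2/2}\cosh(\mu x)$ for two-sided ones. Then $G'(k)=(n\alpha/m)\Lambda(x(k))$. As $m\to\infty$ with $\alpha$ fixed, $G(K)/n\to0$, so eventually $\mu<x(K)$ and $\Lambda(x(K))\ge\frac12e^{\mu x(K)/2}$. Concavity gives $G'(K)\le b_J/K<1$. Hence $\mu x(K)$ is bounded, and $\mu\to0$. By Mills' ratio, $G(k)/k\sim(n\alpha/m)\Lambda(x(k))$ for $k=1$ and $k=K$. Since $x(1)-x(K)\to0$, we conclude that $G(1)\to b_J/K<1$.

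By concavity, we now have
\begin{equation}\label{eqKj}
G(k)\le k\ \text{ for }k\ge1,\qquad b_j\le k_j\le b_jK/b_J\le b_j+d_j.
\end{equation}

For $2\le l\le J-1$, define $\Omega_l$ by the interval $(k_{l-1},k_l]$. Let $v\in\mathbb Z^J$ have $j$th partial sum $d_j$ for $j\le l$ and $-d_j$ for $j>l$. On $\Omega_l$, take $\Delta=v$ with probability $1-\eta$ and $\Delta=-(1/\eta-1)v$ otherwise. This has mean zero. Since $|v_j|\le2d_j$ and $a_j\ge\eta b_j/2$, we may take $T=O(L)$, with a constant depending on $\eta$. Further, $q\le2\alpha^\eta$, $J=O(L)$ and $a_j\ge\eta\alpha^{-\eta}/2$. So the conditions of Lemma~\ref{lemComplete} hold for small $\alpha$ and large $m$.

Condition on $\Omega_l$ and $\Delta=v$. By \eqref{eqKj}, $Z(\lceil k_l\rceil)\ge b_l+d_l\ge\lceil k_l\rceil$. Hence the true null with $r_i\le k_l$ is rejected. For $l+2\le j\le J$ and $k\in[k_{j-1},k_j]$, the conditional mean of $Z(k)$ is at most
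\[
1+G(k)-d_{j-1}\le k-d_{j-1}/2.
\]
The cell $E_j$ holds at most $b_j$ points. By the first claim of Lemma~\ref{lemCount}, $Z(k)\ge k$ somewhere in this interval with probability at most $16b_j/d_{j-1}^2=O(L^{-2})$. The sum over $j$ is $o(1)$.

For $k\ge K$ and large $m$, \eqref{eqMean} is at most $G(k)+2\alpha k\le(1-\gamma)k$, where $\gamma=1-b_J/K-2\alpha$. As $\gamma^2K\sim L^2$, the second claim of Lemma~\ref{lemCount} shows that $Z(k)<k$ for all $k\ge K$ with probability $1-o(1)$.

So $R\le k_{l+1}$ with conditional probability $1-o(1)$, uniformly in $l$. By \eqref{eqOmega} and \eqref{eqKj},
\[
\FDR\ge(1-o(1))(1-\eta)^2\alpha\sum_{l=2}^{J-1}\frac{k_l-k_{l-1}}{k_{l+1}}
\ge(1-o(1))\frac{(1-\eta)^2(1-2\eta)}{(1+\eta)^2}\,\alpha L.
\]
Letting $\eta\to0$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thmMain}}

The upper bound in \eqref{eqMain0} is the second assertion of Theorem~\ref{thmUpper}. For \eqref{eqMain}, we may assume $m_0\ge1$. For the BH procedure, $\mathcal E_a$ always holds with $a=\pi_0\alpha$. Since $D_0\le D/\pi_0$, the first assertion gives
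\begin{equation}\label{eqBHupper}
\FDR\le\pi_0\alpha\{6+\ln(D/\alpha)-2\ln\pi_0\}\le\alpha\{6+\ln(D/\alpha)\},
\end{equation}
because the middle expression increases in $\pi_0\in(0,1]$. Also $\FDR\le\alpha H_m$ by \eqref{eqAbel}. Together these prove the upper bound.

Independent statistics and Theorem~\ref{thmBlock} give $W_0\ge\max\{\alpha,1-D^{-c\alpha}\}$, which implies the lower bound in \eqref{eqMain0}. Finally,
\[
W(m,D,\alpha)\ge\max\{W_0(m,D,\alpha),\,W(m,1,\alpha)\}\qquad\text{and}\qquad\ln M\le\ln D+\ln\min\{m,1/\alpha\}.
\]
So \eqref{eqMain0} and \eqref{eqIndep} give the lower bound in \eqref{eqMain}, after decreasing $c$. \qed

\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{Azriel2015}
Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
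Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem[Chen(2014)]{Chen2014}
Chen, X. (2014). Consistent estimation of the proportion of false nulls and FDR for adaptive multiple testing Normal means under weak dependence. arXiv:1410.4275, revised version.

\bibitem[Chen and Doerge(2020)]{ChenDoerge2020}
Chen, X. and Doerge, R. W. (2020). A strong law of large numbers related to multiple testing Normal means. \emph{Statist. Probab. Lett.} 159, 108693.

\bibitem[Chi et al.(2022)]{Chi2022}
Chi, Z., Ramdas, A. and Wang, R. (2022). Multiple testing under negative dependence. arXiv:2212.09706.

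\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Fan et al.(2012)]{Fan2012}
Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

\bibitem[Gebelein(1941)]{Gebelein1941}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem[Gontscharuk and Finner(2013)]{GF2013}
Gontscharuk, V. and Finner, H. (2013). Asymptotic FDR control under weak dependence: a counterexample. \emph{Statist. Probab. Lett.} 83, 1888--1893.

\bibitem[Hommel(1983)]{Hommel1983}
Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biom. J.} 25, 423--430.

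\bibitem[Jin(2008)]{Jin2008}
Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Statist. Soc. B} 70, 461--493.

\bibitem[Karlin and Rinott(1981)]{Karlin1981}
Karlin, S. and Rinott, Y. (1981). Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. \emph{Ann. Statist.} 9, 1035--1049.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Massart(1990)]{Massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem[Nelson(1973)]{Nelson1973}
Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\bibitem[Sarkar(1998)]{Sarkar1998}
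Sarkar, S. K. (1998). Some probability inequalities for ordered $\mathrm{MTP}_2$ random variables: a proof of the Simes conjecture. \emph{Ann. Statist.} 26, 494--504.

\bibitem[Shang and Guo(2026)]{ShangGuo2026}
Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

\bibitem[Simes(1986)]{Simes1986}
Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

\bibitem[Storey et al.(2004)]{Storey2004}
Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Statist. Soc. B} 66, 187--205.

\bibitem[Su(2018)]{Su2018}
Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Wei(2026)]{Wei2026}
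Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\end{thebibliography}

\end{document}
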